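\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\real}{{\mathbb R}}
\newcommand{\half}{\tfrac12}
\newcommand{\calP}{{\cal P}}
\newcommand{\pf}{\noindent{\em Proof}. }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Complete Solutions and Sharp Numbers of Extrema for\\
Anisotropic 8$^{th}$ Order Polynomial Optimization Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
T.~K.~Gao found the critical points of a class of nested 8$^{th}$ order polynomials in $\real^n$, and classified them for $n=1$. We add an arbitrary quadratic form to his polynomials and identify all critical points and all local and global extrema, in every dimension and without nondegeneracy assumptions. The main result is an exact count: there are at most $\max\{4,n+2\}$ local minimizers and at most $n+2$ local maximizers among at most $6n+1$ critical points, where connected sets are counted once. Each bound is attained for every $n$, the first one even by global minimizers. For the quartic double-well problem, by contrast, the number of local minimizers is known to be at most two in every dimension.
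\end{abstract}

{\bf Key Words:} Canonical polynomials; canonical duality; local minimizers; secular equation; multi-well potentials.

\section{Primal Problem and Motivation}

We study the problem of finding all extrema of an 8$^{th}$ order polynomial,
\begin{equation}\label{primal}
(\calP_n)\qquad {\rm ext}\left\{P_n(x)=U_2(U_1(y_1(x)))+\half x^TAx-h^Tx \;\middle|\; x\in\real^n\right\},
\end{equation}
where
\[
y_1(x)=\half a_0\|x\|^2+b_0^Tx+c_0,\qquad U_i(y)=\half a_iy^2+b_iy+c_i\quad(i=1,2).
\]
The numbers $a_0,a_1,a_2$ are positive. The symmetric matrix $A$, the vectors $b_0,h$ and the remaining constants are arbitrary.

The nested term is a multi-well energy of the kind used to model phase transitions, $h$ is an external field, and $A$ describes anisotropy. The case $A=0$ is the problem of T.~K.~Gao \cite{tgao}, which builds on the sequential canonical dual transformation of D.~Y.~Gao \cite{dgao}. In \cite{tgao} the critical points are obtained from one equation of degree seven and the global minimizer is identified. For $n=1$ the other critical points are classified too: there are up to seven in all, with four minimizers and three maximizers. When $A=0$ and $h\ne0$, all critical points lie on one line, whatever the dimension. This is no longer so for general $A$.

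With a general quadratic term, the known results on local extrema mostly concern a quadratic on a sphere, or a quadratic plus a {\em convex} function of $\|x\|^2$. On a sphere, the global minimizers are classical \cite{ms}. Mart\'{\i}nez \cite{mar} proved that there is at most one local non-global minimizer, and Wang and Xia \cite{wx} completed its characterization. The work closest to ours is that of Xia, Sheu, Fang and Xing \cite{xsfx}, who showed that the quartic double-well problem has at most one local non-global minimizer and at most one local maximizer in every dimension. Its isotropic case is treated in \cite{msg}, and the bound on minimizers extends to $\|x\|^p$ with $p>2$ \cite{hsy}. Song, Xia and Liu \cite{sxl} proved the same bound for strongly convex cubics in $\|x\|^2$, and found a convex quartic with two local non-global minimizers. For a possibly nonconvex combination of $\|x\|^3$ and $\|x\|^4$, global minimizers are studied in \cite{zlnt}.

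The function $U_2\circ U_1$ need not be convex, and we show that the number of extrema then grows with the dimension. The exact maxima, counting connected components, are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & critical points & local minimizers & local maximizers\\ \hline
$n=1$, $A=0$ \cite{tgao} & $7$ & $4$ & $3$\\
any $n$, any $A$ & $6n+1$ & $\max\{4,n+2\}$ & $n+2$
\end{tabular}
\end{center}
Counting the roots of the dual equation gives only $3n+1$ for the minimizers, so the main task is to locate those roots.

Sections 2 and 3 extend the dual equation and the complete solutions of \cite{tgao} to $(\calP_n)$. Section 4 gives necessary and sufficient extremality conditions. These three sections adapt the theory of quadratics on spheres \cite{ms,mar,wx}, and we reprove what we need from it. The main results, Theorems \ref{upper} and \ref{sharp}, are in Section 5. Section 6 contains examples.

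\section{$P_n(x)$ and Its Canonical Dual}

Take $\sqrt{a_0}\,(x+b_0/a_0)$ as the new variable, rotate it to diagonalize the quadratic form, and rename the data. Then $P_n$ becomes
\begin{equation}\label{normal}
P(x)=F(\half\|x\|^2)+q(x),\qquad q(x)=\half x^TAx-h^Tx,
\end{equation}
where $A={\rm diag}(\lambda_1,\dots,\lambda_n)$, $\lambda_1\le\dots\le\lambda_n$, and $F$ is a quartic with positive leading coefficient. Conversely, any such quartic is $a((t-c)^2+b)^2+et+f$ with $a>0$, and the term $et$ can be moved into $q$. So every such $P$ is an instance of (\ref{primal}).

From now on $F$ may be any real polynomial of degree $d\ge2$, with leading coefficient of either sign. Then $-P$ is again of the form (\ref{normal}), so statements on minimizers also give statements on maximizers. We write
\[
g=F',\qquad G(\sigma)=A+\sigma I,\qquad w_i=\half h_i^2,\qquad \lambda_{n+1}=+\infty .
\]
Let $x(\sigma)$ have entries $h_i/(\lambda_i+\sigma)$ when $h_i\ne0$, and $0$ otherwise. Omitting terms with $w_i=0$ from all sums, put
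\[
\psi(\sigma)=\half\|x(\sigma)\|^2=\sum_i\frac{w_i}{(\lambda_i+\sigma)^2}.
\]

Since $g$ need not be invertible, we parametrize the duality pair $(t,\sigma)$, $\sigma=g(t)$, by $t$. The total complementary function
\[
\Xi(x,t)=F(t)+g(t)\left(\half\|x\|^2-t\right)+q(x)
\]
is stationary in $x$ when $G(g(t))x=h$. Its stationary value is the dual function
\[
P^d(t)=F(t)-tg(t)-\sum_i\frac{w_i}{\lambda_i+g(t)} .
\]
Differentiation gives
\begin{equation}\label{dual}
\frac{dP^d}{dt}=-g'(t)R(t),\qquad R(t)=t-\psi(g(t)).
\end{equation}
The dual algebraic equation is $R(t)=0$.

\section{Complete Solutions}

\begin{thm}\label{complete}
The critical points of $P$ are exactly the following vectors, where $t$ is real and $\sigma=g(t)$:
\begin{itemize}
\item[(a)] $x=x(\sigma)$, where $G(\sigma)$ is nonsingular and $R(t)=0$;
\item[(b)] $x=x(\sigma)+z$, where $G(\sigma)$ is singular, $h\perp\ker G(\sigma)$, $z\in\ker G(\sigma)$ and $\half\|z\|^2=R(t)$.
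\end{itemize}
In both cases $t=\half\|x\|^2$ and $P(x)=\Xi(x,t)=P^d(t)$. In case (a),
\begin{equation}\label{det}
\det\nabla^2P(x)=R'(t)\det G(\sigma).
\end{equation}
Only finitely many $t$ occur, and the critical set has at most $2n(d-1)+1$ connected components. This bound, which is $6n+1$ for $(\calP_n)$, is attained for all $n$ and $d$.
\end{thm}

\pf A point $x$ is critical if and only if $G(g(t))x=h$ with $t=\half\|x\|^2$. The linear system is solvable exactly when $h\perp\ker G(\sigma)$. Its solutions are then $x(\sigma)+z$ with $z\in\ker G(\sigma)$, and they satisfy $\half\|x\|^2=\psi(\sigma)+\half\|z\|^2$. This gives (a), (b) and the equality of values. Formula (\ref{det}) follows from
\[
\nabla^2P(x)=G(\sigma)+g'(t)xx^T,\qquad \psi'(\sigma)=-x^TG(\sigma)^{-1}x .
\]

Let $r$ be the number of distinct eigenvalues whose eigenspaces are not orthogonal to $h$. Clearing denominators turns $R=0$ into an equation of degree $2r(d-1)+1$. Each of the other eigenvalues, at most $n-r$ in number, gives at most $d-1$ values of $t$ in (b). Each such value gives at most two components. The bound follows.

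For equality, let $h=0$, let $g$ have $d-1$ simple positive zeros, and let the $\lambda_i$ be small and distinct. The critical points are $0$ and $\pm\sqrt{2t}\,e_i$ with $g(t)=-\lambda_i$. \eop

\begin{remark}\rm
For $A=0$, the variable called $\sigma$ in \cite{tgao} is $a_1t+H_2$, and the product $\sigma\tau(\sigma)$ there is our $g(t)$. For $h\ne0$ the equation $R=0$ becomes the equation $\Phi^2=H_1$ of that paper, so (a) recovers its Theorem 1.
\end{remark}

\section{Global and Local Extremality Conditions}

Local minimizers lie on two branches. Both are studied through the identity
\begin{equation}\label{id}
P(y)-P(x)=\half(y-x)^TG(\sigma)(y-x)\qquad\mbox{if } G(\sigma)x=h,\ \|y\|=\|x\| .
\end{equation}

{\em The first branch.} Let $t_*=\lim_{\sigma\downarrow-\lambda_1}\psi(\sigma)\in[0,\infty]$. For $0<t<t_*$, let $\sigma_+(t)$ be the unique solution of $\psi(\sigma)=t$ in $(-\lambda_1,\infty)$. For $t\ge t_*$, let $\sigma_+(t)=-\lambda_1$. Put $K_0=\{0\}$ and
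\[
K_t=\{x \mid G(\sigma_+(t))x=h,\ \half\|x\|^2=t\}\qquad(t>0).
\]
For $t<t_*$ this is a point. For $t\ge t_*$ it consists of the vectors $x(-\lambda_1)+\sqrt{2(t-t_*)}\,v$, with $v$ a unit vector in $\ker G(-\lambda_1)$. In particular, every point of $K_t$ lies on a continuous curve $t'\mapsto x_+(t')\in K_{t'}$. By (\ref{id}), $K_t$ is the set of minimizers of $P$ on the sphere $\half\|x\|^2=t$. Let $f_+(t)$ be the minimum value.

{\em The second branch.} This is defined only if $h_1\ne0$ and $\lambda_1<\lambda_2$. On $(-\lambda_2,-\lambda_1)$ we then have $\psi''>0$, and $\psi\to\infty$ at the right end. So $\psi$ maps the subinterval where $\psi'>0$ onto a half-line $(t_0,\infty)$, $t_0\ge0$, with an analytic increasing inverse $\sigma_-$. Put $x_-(t)=x(\sigma_-(t))$ and $f_-(t)=P(x_-(t))$.

Along either curve, $\nabla q=-\sigma_\pm x_\pm$ and $x_\pm^Tx_\pm'=1$. Hence
\[
f_\pm'(t)=\Delta_\pm(t):=g(t)-\sigma_\pm(t)
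\]
for positive $t$ in the domain (at $t_*$, by continuity). Zeros of $\Delta_\pm$ give critical points of $P$, so there are finitely many. Call a zero {\em rising} if the sign changes there from negative to positive. We also regard $0$ as a rising zero of $\Delta_+$ if $\Delta_+(t)>0$ for all small $t>0$.

\begin{thm}\label{extremal}
The local minimizers of $P$ are exactly
\begin{itemize}
\item[(i)] the points of $K_t$, where $t$ is a rising zero of $\Delta_+$;
\item[(ii)] the points $x_-(t)$, where $t$ is a rising zero of $\Delta_-$.
\end{itemize}
Each connected component $K$ of the set of local minimizers is a point or a sphere. The function $P$ is constant on $K$ and strictly larger on the rest of a neighborhood of $K$. If $F$ has positive leading coefficient, the global minimizers are the points in (i) for which $P^d(t)$ is least.
\end{thm}

\pf We have $P(y)\ge f_+(\half\|y\|^2)$, with equality along the curves $x_+$. So a point of $K_t$ is a local minimizer if and only if $t$ is a local minimizer of $f_+$ on $[0,\infty)$. This means that $t$ is a rising zero, and the minimum of $f_+$ is then strict.

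Let $x$ be a local minimizer outside $K_t$, where $t=\half\|x\|^2$, and put $\sigma=g(t)$, $G=G(\sigma)$. Then $x\ne0$, and by (\ref{id}) $G$ is not positive semidefinite. Take $v\perp x$, $v\ne0$. For $u$ near $v$, the reflected point $y=x-2(u^Tx)u/\|u\|^2$ is near $x$, so (\ref{id}) gives $(u^Tx)^2\,u^TGu\ge0$. By continuity, $u^TGu\ge0$ for all $u$ near $v$. If $v^TGv=0$, then $v$ is a local minimizer of this quadratic form, which forces $G\succeq0$. Therefore $G$ is positive definite on $x^\perp$. It has $n-1$ positive eigenvalues and one negative eigenvalue, that is, $-\lambda_2<\sigma<-\lambda_1$.

The space $x^\perp$ is the $G$-orthogonal complement of $G^{-1}x$. So for a matrix with this signature, positivity on $x^\perp$ is equivalent to $x^TG^{-1}x<0$, that is, to $\psi'(\sigma)>0$. This forces $h_1\ne0$ and $x=x_-(t)$.

Conversely, let $x=x_-(t)$, so that $G(\sigma_-(t))$ is positive definite on $x^\perp$. Let $y$ be near $x$ and $t'=\half\|y\|^2$. The vector $y-x_-(t')$ is orthogonal to $y+x_-(t')$, which is near $2x$. By continuity and (\ref{id}), $P(y)\ge f_-(t')$, with equality only for $y=x_-(t')$. Thus $x$ is a local minimizer if and only if $t$ is a rising zero of $\Delta_-$, and it is then strict.

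Finally, if the leading coefficient is positive, global minimizers exist. They minimize $P$ on their spheres, so they are of type (i), and their value is $P^d(t)$. \eop

We call the components of the set of local minimizers {\em wells}, and those of the set of local maximizers {\em peaks}. Theorem \ref{extremal}, applied to $-P$, describes the peaks.

\begin{remark}\rm
Consider $(\calP_n)$ with $A=0$, $h\ne0$ and $n\ge2$. The second branch is absent, and $\Delta_+=g-\|h\|/\sqrt{2t}$ has positive third derivative. So there are at most two wells. The growth with $n$ found below is caused by anisotropy.
\end{remark}

\section{Number of Local Extrema}

\subsection{Reduction to generic data}

By Theorem \ref{extremal}, the wells have disjoint compact neighborhoods on whose boundaries $P$ exceeds its value on the well. A small perturbation of $P$ has a local minimizer inside each of them. For upper bounds we may therefore assume that
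\begin{equation}\label{generic}
\lambda_1<\dots<\lambda_n,\quad \mbox{all } h_i\ne0,\quad \mbox{all critical points are nondegenerate.}
\end{equation}
The last condition holds for almost every $h$, by Sard's theorem.

Now $t_*=\infty$, and $\sigma_+$ is convex and decreases from $+\infty$ to $-\lambda_1$, with $\sigma_+'<0$. Since $R=\psi(\sigma_\pm)-\psi(g)$, at a zero of $\Delta_\pm$ we have
\begin{equation}\label{RD}
R=0,\qquad R'=-\psi'(g)\,\Delta_\pm' .
\end{equation}
By (\ref{det}), all zeros of $\Delta_\pm$ are simple. Also, $\Delta_+$ has the sign of $R$ wherever $t>0$ and $g>-\lambda_1$.

Let $k_\pm$ be the number of rising zeros of $\Delta_\pm$, so that there are $k_++k_-$ wells. The function $\Delta_+$ has $2k_+-1$ zeros if $F$ has positive leading coefficient, and $2k_+$ zeros otherwise. We write
\[
p=-\lambda_1,\qquad \varphi(\sigma)=\psi(\sigma)-\frac{w_1}{(\sigma-p)^2}.
\]
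On $(-\lambda_2,\infty)$ the function $\varphi$ is nonincreasing and convex.

When $d=4$, write $g(t)=a(t-c)^3+b(t-c)+e$. We may assume $b\ne0$. Moving $et$ into $q$ and rescaling $x$ and $P$ by positive factors, we reach one of the four forms
\begin{equation}\label{forms}
g=\pm(s^3-3s),\qquad g=\pm(s^3+3s),\qquad s=t-c .
\end{equation}
We then perturb the $\lambda_i$ and $h$ so that, besides (\ref{generic}), we have $\lambda_i\ne\pm2$ and $R\ne0$ at $s=\pm1$. These assumptions are in force in the next subsection.

\subsection{Location of the dual roots}

The first lemma is an auxiliary bound for the second branch. It uses two classical facts. By Pringsheim's theorem \cite[Theorem IV.6]{fs}, a power series with nonnegative coefficients and finite radius of convergence $r_0>0$ is singular at $r_0$. By Descartes' rule \cite[Part V, Chapter 1]{ps}, the number of positive zeros of a real power series inside its disc of convergence is at most the number of sign changes of its coefficients.

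\begin{lem}\label{second}
If $F$ has positive leading coefficient, then $k_-\le1$ for $d=3$ and $k_-\le2$ for $d=4$. If $d=4$ and the leading coefficient is negative, then $k_-\le1$.
\end{lem}

\pf Put $r=t^{-1/2}$ and $\xi=p-\sigma_-(t)>0$, so that $\xi\to0$ as $r\downarrow0$. The equation $\psi(\sigma_-)=t$ reads
\[
\xi=\sqrt{w_1}\;r\Big(1-r^2\sum_{i\ge2}\frac{w_i}{(\lambda_i-\lambda_1-\xi)^2}\Big)^{-1/2}.
\]
The right side is analytic at $(r,\xi)=(0,0)$, is divisible by $r$, and has nonnegative Taylor coefficients. By the implicit function theorem, $\xi=\sum_{j\ge1}\xi_jr^j$ for small $r$. Comparing coefficients inductively gives $\xi_1>0$ and $\xi_j\ge0$. The function $p-\sigma_-(r^{-2})$ is analytic for $0<r<t_0^{-1/2}$, so by Pringsheim's theorem the series represents it on this whole interval.

If $g=\sum g_jt^j$, we obtain
\[
r^{2d-2}\Delta_-=g_{d-1}+g_{d-2}r^2+\dots+(g_0+\lambda_1)r^{2d-2}+\sum_{j\ge1}\xi_jr^{2d-2+j}.
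\]
There are at most $d$ sign changes. Their number is even if $g_{d-1}>0$ and odd if $g_{d-1}<0$. So in the three cases of the lemma $\Delta_-$ has at most $2$, $4$ and $3$ zeros. It always has at least $2k_--1$ zeros. In the last case it has at least $2k_-$, because $\Delta_-\to-\infty$ as $t\to\infty$. \eop

For $d=4$ the dual equation has $6n+1$ complex roots. When $g$ is not monotone, they divide almost equally among three regions. Since
\[
{\rm Im}(s^3-3s)={\rm Im}\,s\,\big(3({\rm Re}\,s)^2-({\rm Im}\,s)^2-3\big),
\]
the cubic $s^3-3s$ is real exactly on the real axis and on a hyperbola $\cal H$ with vertices $\pm1$. Let $\Omega_-,\Omega_0,\Omega_+$ be the left, middle and right components of ${\mathbb C}\setminus\cal H$. We write $[\,\cdot\,]$ for the truth value, $1$ or $0$, of a statement.

\begin{lem}\label{regions}
Let $g=\pm(s^3-3s)$. The numbers of zeros of $R$ with $s\in\Omega_-$ and with $s\in\Omega_0$, counted with multiplicity, are respectively
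\[
2n+[R|_{s=-1}>0]\qquad\mbox{and}\qquad 2n+[R|_{s=1}>0]-[R|_{s=-1}>0].
\]
\end{lem}

\pf Write $R=c-\rho(s)$, where $\rho(s)=\psi(\pm(s^3-3s))-s$, and let $c$ vary over $\real$. Let $B(s)=\prod_i(\lambda_i+g)$, which has $3n$ simple zeros. The polynomial $B^2R$ is monic of degree $6n+1$ and does not vanish at the zeros of $B$. Its roots are thus the zeros of $R$, and they move continuously with $c$.

On $\cal H$, away from the poles, ${\rm Im}\,R={\rm Im}\,s$. So a root can change region only through $s=\pm1$. There $\rho'=-1$. Hence, as $c$ increases through $\rho(\pm1)$, one simple real root passes through $\pm1$ from right to left. It remains to show that $\Omega_-$ and $\Omega_0$ each contain $2n$ roots when $c$ is very negative.

As $c\to-\infty$, one root tends to $+\infty$ along the real axis, and two roots tend to each zero of $B$. Near a zero of $\lambda_i+g$, take $\zeta=\lambda_i+g$ as a local coordinate. Then $\rho=w_i\zeta^{-2}+O(1)$, and the two roots satisfy $\zeta\sim\pm\sqrt{-1}\,\sqrt{w_i/|c|}$.

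If $|\lambda_i|<2$, the cubic $\lambda_i+g$ has one real zero in each region. If $|\lambda_i|>2$, it has one real zero, which is in an outer region, and two nonreal zeros on $\cal H$. As the three zeros sum to $0$, the nonreal ones lie on the boundary of the other outer region. Near them $\cal H$ is the line ${\rm Im}\,\zeta=0$, so each of them supplies one root on either side of $\cal H$. In both cases the index $i$ contributes two roots to each region. \eop

For a decreasing cubic the critical points of $g$ are not real, and we use a differential equation for its inverse instead. The last step of the proof is the usual variation-diminishing argument based on Rolle's theorem (compare \cite[Part V]{ps}).

\begin{lem}\label{monotone}
If $g=-(s^3+3s)$, then $\Delta_+$ has at most $2n+3$ zeros.
\end{lem}

\pf Put $s=-2\sinh\vartheta$, so that $\sigma=g=2\sinh3\vartheta$ and $R=c-2\sinh\vartheta-\psi(\sigma)$. We count zeros on the half-line $\sigma>-\lambda_1$. We have
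\[
e^{-\vartheta}\frac{d}{d\vartheta}\Big(e^{2\vartheta}\frac{d}{d\vartheta}(e^{-\vartheta}R)\Big)=\frac{d^2R}{d\vartheta^2}-R=-W(\sigma),
\]
where
\begin{align*}
W(\sigma)&=c+9(\sigma^2+4)\psi''+9\sigma\psi'-\psi\\
&=c+\sum_iw_i\left(\frac{54(\lambda_i^2+4)}{(\sigma+\lambda_i)^4}-\frac{90\lambda_i}{(\sigma+\lambda_i)^3}+\frac{35}{(\sigma+\lambda_i)^2}\right).
\end{align*}
By Rolle's theorem it suffices to show that $W'$ has at most $2n$ zeros.

For a signed measure $\nu$ on $[\lambda_1,\infty)$, write $I_m[\nu](\sigma)=\int(\sigma+\lambda)^{-m}d\nu(\lambda)$. Since $z^{-3}=3\int_0^\infty(z+y)^{-4}dy$ and $z^{-2}=6\int_0^\infty y(z+y)^{-4}dy$, we have $W=c+I_4[\nu]$ and $W'=-4I_5[\nu]$, where
\[
\nu=\sum_i54w_i(\lambda_i^2+4)\delta_{\lambda_i}+\omega(\lambda)\,d\lambda,\qquad
\omega(\lambda)=\sum_{\lambda_i<\lambda}w_i\big(210(\lambda-\lambda_i)-270\lambda_i\big).
\]
On each interval $(\lambda_i,\lambda_{i+1})$, $\omega$ is affine with positive slope. Choose a finite $\mu_i\in[\lambda_i,\lambda_{i+1}]$ with $\omega<0$ on $(\lambda_i,\mu_i)$ and $\omega>0$ on $(\mu_i,\lambda_{i+1})$. Let $Q(\lambda)=\prod_i(\lambda-\lambda_i)(\lambda-\mu_i)$. Then $Q\nu$ is a nonzero nonnegative measure, so $I_{5+2n}[Q\nu]$ has no zeros.

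For $a\ge\lambda_1$ we have $\sigma+a>0$ and
\[
\frac{d}{d\sigma}\big((\sigma+a)^mI_m[\nu]\big)=m(\sigma+a)^{m-1}I_{m+1}[(\lambda-a)\nu].
\]
Apply this identity successively, with $a$ running through the $2n$ zeros of $Q$. All integrands are $O(\lambda^{-4})$ at infinity, locally uniformly in $\sigma$. We pass from $I_5[\nu]$ to $I_{5+2n}[Q\nu]$ and lose at most one zero at each step. So $W'$ has at most $2n$ zeros. \eop

Bounding the two branches separately would allow $n+3$ wells. The next lemma shows that a second well on the second branch restricts the first branch severely.

\begin{lem}\label{trade}
If $g=s^3-3s$ and $k_-=2$, then $k_+\le2$.
\end{lem}

\pf The function $\Delta_+$ is strictly increasing on each of $s\le-1$ and $s\ge1$, so it has at most one zero on each. If $p\ge2$, all its zeros have $g>2$, hence $s>2$, and $k_+=1$. Assume $p<2$.

On each of the intervals $s<-1$, $|s|<1$ and $s>1$, take $\sigma=g$ as the variable and write $t=u(\sigma)$. For $\sigma>-\lambda_2$ define
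\[
T=u-\varphi,\qquad \Theta=(\sigma-p)^2T,\qquad L=2T+(\sigma-p)T' .
\]
Then $\Theta-w_1=(\sigma-p)^2R$ and $\Theta'=(\sigma-p)L$.

At a rising zero of $\Delta_-$ we have $g'>\sigma_-'>0$, so $|s|>1$. Moreover $-\lambda_2<\sigma<p$, and (\ref{RD}) gives $\Theta=w_1$ and $\Theta'<0$. On either outer interval, for $-\lambda_2<\sigma<p$,
\[
L'=3T'-(p-\sigma)T''\ge3u'-(p-\sigma)u''=\frac{3g'^2+(p-\sigma)g''}{g'^3}.
\]
This is positive for $s>1$. For $s<-1$ we use $p-\sigma<2-g=(2-s)(1+s)^2$ and $g''=6s<0$. The numerator then exceeds
\[
27(s^2-1)^2+6s(2-s)(1+s)^2=(1+s)^2\big(21(s-1)^2+6\big)>0 .
\]
So on each outer interval $\Theta$ has at most one critical point in this range of $\sigma$, and $\Delta_-$ has at most one rising zero.

Since $k_-=2$, there is one on each. The one with $s>1$ shows that $p>-2$, so $p=a^3-3a$ for some $a\in(-2,-1)$. The other has coordinates $s^*<a$ and $\sigma^*<p$, and $T>0$ there. Hence
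\[
\varphi(\sigma)\le\varphi(\sigma^*)<c+s^*<c+a\qquad(\sigma>p).
\]

Now consider the middle interval, with $p<\sigma<2$. There $T>s-a>0$. If $0\le s<1$, then
\[
\sigma-p=(s-a)\big((1-s)^2+(a+2)(s+a-2)\big)\le(s-a)(1-s)^2 .
\]
Together with $T'\ge u'=-1/(3(1-s^2))$, this gives
\[
L>(s-a)\left(2-\frac{1-s}{3(1+s)}\right)>0 .
\]
If $-1<s<0$, then $u''=-g''/g'^3<0$, so $T$ is positive and concave. Therefore
\[
\frac{L}{(\sigma-p)T}=\frac2{\sigma-p}+\frac{T'}{T}
\]
is strictly decreasing in $\sigma$ on this part. It follows that $\Theta$ has at most one critical point in $(p,2)$, and $\Delta_+$ has at most two zeros with $|s|<1$. Thus $2k_+-1\le4$. \eop

\subsection{Sharp bounds}

We now return to arbitrary data.

\begin{thm}\label{upper}
For every $n\ge1$ and all data in (\ref{primal}), $P_n$ has at most $\max\{4,n+2\}$ wells and at most $n+2$ peaks.
\end{thm}

\pf We make the reductions of Section 5.1. For wells, $g=s^3\pm3s$, and we first show that
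\begin{equation}\label{kplus}
k_+\le n+1 .
\end{equation}
If $g=s^3+3s$, then $\Delta_+$ is increasing and $k_+=1$. Let $g=s^3-3s$, and suppose that $\Delta_+$ has at least $2n+3$ zeros. It has at most one on each outer interval, and by Lemma \ref{regions} at most $2n+1$ with $|s|<1$. So all three bounds are attained. The middle count requires $R<0$ at $s=-1$. But the zero with $s<-1$ gives $\Delta_+>0$ at $s=-1$, so that $g>\sigma_+>p$ and $R>0$ there. This contradiction proves (\ref{kplus}).

If $k_-\le1$, there are at most $n+2$ wells. Otherwise $k_-=2$ by Lemma \ref{second}. Then $k_+\le2$, by Lemma \ref{trade} or because $g$ is increasing, and there are at most four wells.

The peaks of $P_n$ are the wells of $-P_n$, for which $g=-(s^3\pm3s)$. Here $k_-\le1$ by Lemma \ref{second}. Since $\Delta_+$ has $2k_+$ zeros, it suffices to show that it has at most $2n+3$. For $g=-(s^3+3s)$ this is Lemma \ref{monotone}. For $g=3s-s^3$, Lemma \ref{regions} allows at most $2n+1$ zeros with $s<-1$. Also $\Delta_+'>0$ for $|s|\le1$ and $\Delta_+''<0$ for $s\ge1$, so there are at most two zeros with $s\ge-1$. \eop

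To attain the bounds, we prescribe the zeros of $P^d$ minus a constant and recover $A$ and $h$ from partial fractions. That the data are real follows from a monotone phase argument of Hermite--Biehler type.

\begin{thm}\label{sharp}
For all $n\ge1$ and $d\ge3$, some $P$ of the form (\ref{normal}), with $F$ of degree $d$ and positive leading coefficient, has exactly $n+2$ global minimizers, all nondegenerate. Moreover, for every $n$, some $P_n$ has $\max\{4,n+2\}$ nondegenerate global minimizers, and some $P_n$ has $n+2$ nondegenerate local maximizers.
\end{thm}

\pf {\em Step 1: the data for $d=3$.} Take distinct positive numbers $v_1,\dots,v_n$. Define $\delta$ by $1/\delta=\sum_k2/v_k$, so that $0<\delta<v_k$, and let
\[
N(v)=(v+\delta)\prod_{k=1}^n(v-v_k)^2 .
\]
The choice of $\delta$ gives $N'(0)=0$. So $N(v)=v^3D(v^2)+E(v^2)$, with $D$ monic of degree $n-1$ and $\deg E\le n$. For $y>0$, the number $N(\sqrt{-1}\,y)$ has modulus $M(y)>0$ and argument $-\theta(y)$, where
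\[
\theta(y)=2\sum_k\arctan\frac y{v_k}-\arctan\frac y\delta .
\]
Thus $y^3D(-y^2)=M\sin\theta$ and $E(-y^2)=M\cos\theta$. Also
\[
\theta'(y)=\sum_k\frac2{v_k}\left(\frac1{1+y^2/v_k^2}-\frac1{1+y^2/\delta^2}\right)>0,
\]
so $\theta$ increases from $0$ to $(n-\half)\pi$. For $2\le i\le n$, define $y_i$ by $\theta(y_i)=(i-1)\pi$, and put $\lambda_i=y_i^2$. Then $D(z)=\prod_{i\ge2}(z+\lambda_i)$. From $(E/D)(-y^2)=y^3\cot\theta(y)$, the residue of $E/D$ at $-\lambda_i$ is $-2y_i^4/\theta'(y_i)<0$. Therefore
\[
\frac23\,\frac{E(z)}{D(z)}=-\beta z-\gamma-\sum_{i\ge2}\frac{w_i}{z+\lambda_i}
\]
with real $\beta,\gamma$ and $w_i>0$. Set
\[
F(t)=\tfrac13(t-\beta)^3,\qquad \lambda_1=-\delta^2,\qquad h_1=0,\qquad h_i=\sqrt{2w_i}\quad(i\ge2).
\]
With $v=\beta-t$ we have $g=v^2$ and $F-tg=\frac23v^3-\beta v^2$. Using (\ref{dual}), we get
\begin{equation}\label{factor}
P^d-\gamma=\frac{2N(v)}{3D(v^2)},\qquad \frac{dP^d}{dv}=-2vR .
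\end{equation}

{\em Step 2: the minimizers.} By (\ref{factor}), $R$ has a simple zero at each $v_k$. So $x^{(k)}=x(v_k^2)$ is a critical point with value $\gamma$, and it is nondegenerate by (\ref{det}).

At $v=-\delta$ we have $g=-\lambda_1$, and (\ref{factor}) gives $P^d=\gamma$ and $R>0$. Theorem \ref{complete}(b) yields two more critical points $x(\delta^2)\pm\sqrt{2R}\,e_1$ with value $\gamma$. Their Hessians $G(\delta^2)+2\delta xx^T$ are positive definite, because $G(\delta^2)\succeq0$ has kernel $\real e_1$ and $x_1\ne0$.

For $t>\beta+\delta$ we have $t>\psi(\delta^2)=t_*$, so $\Delta_+=v^2-\delta^2>0$. Hence every global minimizer has $v\ge-\delta$. In this range (\ref{factor}) gives $P^d\ge\gamma$, with equality only at $-\delta,v_1,\dots,v_n$. So the $n+2$ points found are exactly the global minimizers.

{\em Step 3: higher degrees.} Quadratic polynomials take arbitrary values at these $n+2$ points. Indeed, the value at $x^{(k)}$ of an affine function of $x_2,\dots,x_n$ is $\alpha_0+\sum_{i\ge2}\alpha_ih_i/(z+\lambda_i)$ with $z=v_k^2$. The numerator of this rational function has degree at most $n-1$. So vanishing at all $n$ points forces every $\alpha_i$ to be zero, and such affine functions interpolate any values at the $x^{(k)}$. The functions $x_1$ and $x_1^2$ vanish at the $x^{(k)}$ and adjust the remaining two values freely.

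Choose quadratic polynomials $\ell_1,\dots,\ell_{n+2}$, each equal to $1$ at one of the points and $0$ at the others. For $d\ge4$ consider
\[
P+\varepsilon\left(\half\|x\|^2\right)^d+\sum_j\eta_j\ell_j .
\]
The $n+2$ nondegenerate minimizers continue smoothly in $(\varepsilon,\eta)$. At $(0,0)$, the Jacobian of their values with respect to $\eta$ is the identity. The implicit function theorem gives $\eta(\varepsilon)\to0$ for which all these values equal $\gamma$. Call the resulting polynomial $P_\varepsilon$.

Since $P$ grows like $\|x\|^6$, the set $\{P_\varepsilon\le\gamma\}$ stays in a fixed ball as $\varepsilon\downarrow0$. On this ball $P_\varepsilon\to P$ in $C^2$. So for small $\varepsilon>0$ that set lies in small balls around the $n+2$ points, on which $P_\varepsilon$ is strictly convex. Thus the continued points are exactly the global minimizers. After a rotation, $P_\varepsilon$ has the form (\ref{normal}).

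{\em Step 4: the problem $(\calP_n)$.} Taking $d=4$ gives $n+2$ global minimizers. For $n=1$, the choice $F=(t-1)^2(t-2)^2$, $q=0$ gives four. Finally, with the sextic $P$ of Step 1, the polynomial $\varepsilon(\half\|x\|^2)^4-P$ has $n+2$ nondegenerate local maximizers for small $\varepsilon>0$. By Section 2, all of these are instances of (\ref{primal}). \eop

\begin{cor}
Let $m(n,d)$ be the largest number of wells of (\ref{normal}) when $F$ has degree $d$ and positive leading coefficient. Then
\[
m(n,3)=n+2,\qquad m(n,4)=\max\{4,n+2\},
\]
and $n+2\le m(n,d)\le n(d-1)+1$ for $d\ge5$.
\end{cor}

\pf Theorems \ref{upper} and \ref{sharp} give the lower bounds and the case $d=4$. For the rest assume (\ref{generic}). Let $d=3$. The $k_+$ wells of the first branch are nondegenerate and have $G\succ0$. Both properties survive the addition of a small term $\varepsilon t^4$ to $F$, and the reductions of Section 5.1. So (\ref{kplus}) holds, while $k_-\le1$ by Lemma \ref{second}. For any $d$, the zeros of $\Delta_\pm$ give at least $2(k_++k_-)-2$ distinct critical points. Theorem \ref{complete} then yields $k_++k_-\le n(d-1)+1$. \eop

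\section{Applications}

Throughout this section $t=\half\|x\|^2$.

\subsection{Case $n=2$}
Let $P=(t-1)^2(t-2)^2+x_2^2/16$, so that $\lambda_1=0$, $\lambda_2=1/8$ and $h=0$. The critical values of $g$ are $\pm1/(3\sqrt3)$ and $g(0)=-12$. So each of the equations $g=0$ and $g=-1/8$ has three positive roots. By Theorem \ref{complete} there are $13$ critical points: the origin and six more on each axis. The points $(\pm\sqrt2,0)$ and $(\pm2,0)$ are global minimizers. Both numbers, $13$ and $4$, are the largest possible in the plane.

\subsection{Case $n=3$}
Three is the smallest dimension in which five wells can occur. Let
\[
P=\frac{(t-2026)^4}{40000}+\frac{(t-2026)^3}{3}-\frac{x_1^2}2+200(x_2-9)^2+500000(x_3-63)^2 .
\]
Here $\lambda_1=-1$ and $h_1=0$. With $v=2026-t$ we have $g=v^2-10^{-4}v^3$ and
\[
R=2026-v-\frac{40.5}{(1+g/400)^2}-\frac{1984.5}{(1+10^{-6}g)^2}.
\]
For $1.2\le v\le2000$ we have $g>1$, so $\Delta_+$ has the sign of $R$. In order of increasing $t$, some rounded values are
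\begin{center}
\begin{tabular}{c|cccccc}
$v$ & $2000$ & $1000$ & $60$ & $20$ & $2$ & $1.2$\\ \hline
$R$ & $-86.5$ & $476$ & $-4.8$ & $12.9$ & $-0.19$ & $0.10$
\end{tabular}
\end{center}
This gives three rising zeros. Since $t_*=\psi(1)<2025$, we have $\Delta_+=g-1$ for $t\ge2025$. So there is a fourth rising zero near $t=2027$, where $K_t$ consists of two points. By Theorem \ref{extremal} these are five strict local minimizers, and by Theorem \ref{upper} there are no others.

\section{Conclusions}

A single scalar dual equation still determines all critical points and extrema of the nested 8$^{th}$ order polynomial after an arbitrary quadratic form is added. The one-dimensional counts $7$, $4$ and $3$ become $6n+1$, $\max\{4,n+2\}$ and $n+2$, and each is attained in every dimension. The dimension-free bound on minimizers known for the double-well problem fails for every higher degree of $F$, even for global minimizers. The exact value of $m(n,d)$ for $d\ge5$ is not determined here.

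\end{document}
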